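\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{mydef}{Definition}
\newtheorem{thrm}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{aus}{Assumption}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Toff}{T_{\mathrm{off}}}
\newcommand{\Noff}{N_{\mathrm{off}}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Short Proof, With Corrected Constants, of Robust Event-Triggered Stabilization Under Denial-of-Service Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Tripathy, Chamanbaz and Bouffanais on discrete-time linear systems with norm-bounded uncertainty. The theorem states that a Riccati-based event-triggered controller remains stabilizing under denial-of-service (DoS) attacks of limited duration and frequency. We give a self-contained proof that consists of a completion of squares and one induction. Three constants printed in the original paper cannot be kept: the triggering threshold, the decay factor and the growth factor. We give a counterexample for each, and prove the theorem with corrected constants under the original hypotheses on the plant and the gain. The conclusion is global exponential stability of the closed loop, which has no exogenous input, uniformly over the uncertainty and the admissible attacks. The same proof shows that the frequency restriction can be dropped in exchange for a tighter restriction on duration.
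\end{abstract}

\section{Introduction}

An event-triggered controller saves bandwidth by transmitting only when the sampling error becomes large relative to the state~\cite{tabuada}. A denial-of-service (DoS) attack can block exactly these transmissions, leaving the actuator with an outdated input. De Persis and Tesi~\cite{dt1,dt2} showed for continuous-time plants that stability survives when the attacks are suitably limited on average. Their Lyapunov argument~\cite[App.~A]{dt1} balances decay between attacks against growth during attacks, and bounds the held sample by the state at the onset of each attack.

In discrete time, Cetinkaya et al.~\cite{cih} treated event-triggered control under jamming with no frequency restriction, for a known plant whose input is set to zero after a packet loss. Wakaiki et al.~\cite{wci} studied quantized control under DoS. They propagate an error bound by a mode-dependent recursion, and trade attack frequency against attack duration.

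Tripathy, Chamanbaz and Bouffanais~\cite{tcb} considered an uncertain discrete-time plant with a held input, using the robust gain of~\cite{tkp}. Their Theorem~1 asserts input-to-state stability (ISS) under bounds on attack duration and frequency. Its proof, the only one we know, first expands the Lyapunov difference and reduces it with two quoted lemmas and the matrix inversion lemma. It then applies a comparison principle on each attacked and unattacked interval, joins the resulting estimates, and ends with two subcases. As in~\cite{dt1}, it takes the triggering inequality to hold at the onset of an attack. In discrete time this can fail, because the error may jump far past the threshold in one step.

The contributions of this paper are as follows.
\begin{itemize}
\item We prove \cite[Thm.~1]{tcb}, with corrected constants, from one quadratic inequality and one induction on time. The proof uses no quoted lemma, no matrix inversion lemma and no comparison principle.
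\item We show by examples that the three corrections cannot be omitted. In particular, the theorem is false with the constants printed in~\cite{tcb}.
\item We obtain from the same induction a family of duration and frequency conditions. One member has the frequency condition of~\cite{tcb}, and another has none.
\end{itemize}
The balance of decay and growth, and the triangle inequality for the held sample, come from~\cite{dt1}. Our comparison sequence resembles that of~\cite{wci}. The induction is short because it compares the held sample with this sequence at the last \emph{unjammed} instant, where the triggering inequality does hold.

\subsubsection*{Notations and Definitions}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\lmin$, $\lmax$ for the extreme eigenvalues of a symmetric matrix. A DoS signal is a set $\mathcal D\subset\{1,2,\dots\}$ of jammed instants. Time $0$ is excluded because, as in~\cite{tcb}, the first actuation takes place then. The number of jammed instants in $[0,k)$ is $\Toff(k)$. The number of attacks begun in $[0,k)$, that is, of $j<k$ with $j\in\mathcal D$ and $j-1\notin\mathcal D$, is $\Noff(k)$.

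\begin{mydef}\label{def:ges}
The closed loop is \emph{globally exponentially stable} if there are $C>0$ and $\eta\in(0,1)$ such that $\|x(k)\|\le C\eta^k\|x(0)\|$ for all $x(0)$ and all $k\ge0$.
\end{mydef}

The loop studied in~\cite{tcb} has no exogenous input, and the proof there seeks ISS through a bound of this type. Such a bound gives the ISS inequality $\|x(k)\|\le\beta(\|x(0)\|,k)+\gamma(\|u(k)\|)$ of \cite[Def.~1]{tcb} with $\beta(r,k)=C\eta^kr$ and any gain $\gamma$.

\section{Problem Formulation and Preliminaries}

\subsection{Problem description}
Let $\hat x(k)$ be the latest state sample to have reached the actuator, and let $e(k)=\hat x(k)-x(k)$. The closed loop is
\begin{equation}\label{eq:sys}
x(k+1)=(A+\Delta A)x(k)+BK\hat x(k).
\end{equation}
The uncertainty $\Delta A$ may be mismatched and may vary with $k$. It is only required to satisfy
\begin{equation}\label{eq:unc}
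\Delta A^T\Delta A\le \epsilon F/2
\end{equation}
for a given scalar $\epsilon>0$ and matrix $F\ge0$.

Transmissions follow the rule of~\cite{tcb} with a threshold $\mu>0$. We have $\hat x(0)=x(0)$. For $k\ge1$, the sample is refreshed to $\hat x(k)=x(k)$ if $k\notin\mathcal D$ and
\[
\|\hat x(k-1)-x(k)\|^2\ge\mu\|x(k)\|^2,
\]
and it is held otherwise. The proof uses only two consequences of this rule:
\begin{align}
\|e(k)\|^2&\le\mu\|x(k)\|^2 &&\text{if } k\notin\mathcal D,\label{eq:free}\\
\hat x(k)&=\hat x(k-1) &&\text{if } k\in\mathcal D.\label{eq:hold}
\end{align}

\subsection{The robust controller}
We recall the design of~\cite{tkp,tcb}. Let $B$ have full column rank and put $\Pi=I-B(B^TB)^{-1}B^T$. Fix weights $Q\ge0$, $R_1>0$, $R_2>0$ and a scalar $\alpha$. Suppose that $P>0$ satisfies
\begin{equation}\label{eq:ric}
A^TH^{-1}A-P+Q+F=0,\qquad \epsilon^{-1}I-P>0,
\end{equation}
where $H=P^{-1}+BR_1^{-1}B^T+\alpha^2\Pi R_2^{-1}\Pi^T$. With $M=H^{-1}A$, the gains are\footnote{In \cite[(14)]{tcb} the term $BR_1^{-1}B^T$ of $H$ is misprinted as $B^TR_1^{-1}B$.}
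\begin{equation}\label{eq:gains}
K=-R_1^{-1}B^TM,\qquad L=-\alpha R_2^{-1}\Pi^TM.
\end{equation}
Put $A_c=A+BK$ and $S=(P^{-1}-\epsilon I)^{-1}$, so that $S>0$ by~\eqref{eq:ric}. The design requires
\begin{multline}\label{eq:Q1}
Q_1=Q+K^TR_1K+L^TR_2L\\
+M^TP^{-1}M-A_c^TSA_c>0.
\end{multline}

Substituting~\eqref{eq:gains} and then using~\eqref{eq:ric} gives
\begin{align*}
K^TR_1K+L^TR_2L+M^TP^{-1}M&=M^THM\\
&=P-Q-F.
\end{align*}
Hence
\begin{equation}\label{eq:id}
Q_1=P-F-A_c^TSA_c,
\end{equation}
and this is all that we need from the Riccati equation.

\section{Main results}

Fix $\sigma\in(0,1)$ and define
\begin{gather*}
\xi_1=\tfrac12\lmin(Q_1),\qquad \Xi=\lmax(P)/\lmin(P),\\
\xi_2=\|A_c^TPBK\|^2/\xi_1+\|K^TB^TSBK\|.
\end{gather*}
As is implicit in~\cite{tcb}, we take $BK\ne0$, so that $\xi_2>0$. The threshold, the decay factor and the growth factor are
\begin{equation}\label{eq:const}
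\begin{gathered}
\mu=\frac{\sigma\xi_1}{\xi_2},\qquad c_1=1-\frac{(1-\sigma)\xi_1}{\lmax(P)},\\
c_2=1+\frac{\xi_2(1+\nu)^2}{\lmin(P)}.
\end{gathered}
\end{equation}
By~\eqref{eq:id} we have $Q_1\le P$, so $1/2<c_1<1$. The parameter $\nu>0$, and a factor $\Gamma\ge1$ charged once per attack, may be any numbers with
\begin{equation}\label{eq:trade}
c_1\Gamma\nu^2\ge(1+\sqrt\mu)^2.
\end{equation}
The setting of~\cite{tcb} is $\Gamma=\Xi$.

\begin{aus}[DoS duration]\label{a1}
For some $\eta_1\in(c_1,1)$,
\[
\frac{\Toff(k)}{k}\le\frac{2\ln\eta_1-\ln c_1}{\ln c_2-\ln c_1}\qquad\text{for all }k>1.
\]
\end{aus}
\vspace{1ex}

\begin{aus}[DoS frequency]\label{a2}
For some $\eta_2\in(\eta_1,1)$,
\[
\frac{\Noff(k)}{k}\,\ln\Gamma\le2(\ln\eta_2-\ln\eta_1)\qquad\text{for all }k>1.
\]
\end{aus}
\vspace{1ex}

Let $V(x)=x^TPx$. The following lemma is inequality (25) of~\cite{tcb}, with the same constants. It says that $V$ is an ISS Lyapunov function with respect to the error $e$.

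\begin{lem}\label{lem}
Under \eqref{eq:unc} and \eqref{eq:ric}--\eqref{eq:Q1}, for all $x$ and $e$ the vector $x^+=(A_c+\Delta A)x+BKe$ satisfies
\begin{equation}\label{eq:step}
V(x^+)\le V(x)-\xi_1\|x\|^2+\xi_2\|e\|^2.
\end{equation}
\end{lem}
\vspace{1ex}

\begin{proof}
For any vectors $y$ and $w$, put $v=P(y+w)$. Since $P^{-1}=S^{-1}+\epsilon I$, completing both squares gives
\begin{align}
V(y+w)&=(2v^Ty-v^TS^{-1}v)+(2v^Tw-\epsilon\|v\|^2)\nonumber\\
&\le y^TSy+\epsilon^{-1}\|w\|^2.\label{eq:sq}
\end{align}
This is a standard bound in robust control; compare~\cite{gba,tkp}. Now take $y=A_cx$, $z=BKe$ and $w=\Delta Ax$, so that $x^+=y+z+w$. Applying \eqref{eq:sq} twice, and then \eqref{eq:unc} and \eqref{eq:id}, we get
\begin{align*}
V(x^+)&=V(y+w)+V(z+w)-V(w)+2y^TPz\\
&\le y^TSy+z^TSz+x^TFx+2y^TPz\\
&=V(x)-x^TQ_1x+z^TSz+2y^TPz.
\end{align*}
Finally, $x^TQ_1x\ge2\xi_1\|x\|^2$ and
\[
2y^TPz\le\xi_1\|x\|^2+\|A_c^TPBK\|^2\|e\|^2/\xi_1,
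\]
which yields~\eqref{eq:step}.
\end{proof}

\begin{thrm}\label{thm}
Suppose that \eqref{eq:unc} and \eqref{eq:ric}--\eqref{eq:Q1} hold, and let the constants be chosen by \eqref{eq:const} and \eqref{eq:trade}. Then for every DoS signal and all $k\ge0$, the event-triggered system~\eqref{eq:sys} satisfies $V(x(k))\le E(k)$, where
\begin{equation}\label{eq:E}
E(k)=\Gamma^{\Noff(k)}\,c_1^{\,k-\Toff(k)}\,c_2^{\,\Toff(k)}\,V(x(0)).
\end{equation}
If the signal satisfies Assumptions \ref{a1} and \ref{a2}, then
\begin{equation}\label{eq:ges}
\|x(k)\|\le\sqrt\Xi\;\eta_2^{\,k}\,\|x(0)\|\qquad\text{for all }k\ge0.
\end{equation}
The closed loop is therefore globally exponentially stable, and ISS in the sense of~\cite{tcb}.
\end{thrm}
\vspace{1ex}

\begin{proof}
We have $V(x(0))=E(0)$. Assume that $V(x(j))\le E(j)$ for all $j\le k$.

\textbf{Case 1: $k\notin\mathcal D$.} By \eqref{eq:step} and \eqref{eq:free},
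\begin{align*}
V(x(k+1))&\le V(x(k))-(1-\sigma)\xi_1\|x(k)\|^2\\
&\le c_1V(x(k))\le c_1E(k)=E(k+1).
\end{align*}

\textbf{Case 2: $k\in\mathcal D$.} Let $j<k$ be the last unjammed instant, and put $G=E(k+1)/c_2$. From~\eqref{eq:E},
\[
G\ge E(k),\qquad G=c_1\Gamma c_2^{\,k-j-1}E(j)\ge c_1\Gamma E(j).
\]
By \eqref{eq:hold} and \eqref{eq:free}, $\|\hat x(k)\|=\|\hat x(j)\|\le(1+\sqrt\mu)\|x(j)\|$. The induction hypothesis and \eqref{eq:trade} now give
\begin{align*}
\lmin(P)\|x(k)\|^2&\le V(x(k))\le G,\\
\lmin(P)\|\hat x(k)\|^2&\le(1+\sqrt\mu)^2E(j)\le\nu^2G.
\end{align*}
Thus $\|e(k)\|^2\le(1+\nu)^2G/\lmin(P)$, and \eqref{eq:step} yields
\[
V(x(k+1))\le G+\xi_2\|e(k)\|^2\le c_2G=E(k+1).
\]
This completes the induction.

In exponential form, the two assumptions read
\[
c_1^{\,k-\Toff(k)}c_2^{\,\Toff(k)}\le\eta_1^{2k},\qquad
\Gamma^{\Noff(k)}\le(\eta_2/\eta_1)^{2k}.
\]
These also hold for $k\le1$, since both counters then vanish and Assumption~\ref{a1} forces $c_1\le\eta_1^2$. Hence $V(x(k))\le\eta_2^{2k}V(x(0))$, and \eqref{eq:ges} follows.
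\end{proof}

\begin{remark}[Choice of $\Gamma$ and $\nu$]\label{rem:choice}
Three choices in~\eqref{eq:trade} are of interest.
\begin{itemize}
\item $\Gamma=\Xi$ and $\nu=(1+\sqrt\mu)/\sqrt{c_1\Xi}$. This gives \cite[Thm.~1]{tcb} with corrected constants. The frequency assumption is unchanged, and \eqref{eq:E} is the estimate \cite[(34)]{tcb}.
\item $\nu=\mu$ and $\Gamma=\max\{1,(1+\sqrt\mu)^2/(c_1\mu^2)\}$. This keeps the formula for $c_2$ printed in~\cite{tcb}, and replaces $\Xi$ by $\Gamma$ in the frequency assumption.
\item $\Gamma=1$ and $\nu=(1+\sqrt\mu)/\sqrt{c_1}$. Assumption~\ref{a2} is then void, so the duration bound alone ensures stability.
\end{itemize}
\end{remark}

\begin{remark}[The corrections]\label{rem:corr}
The statement of Assumption~1 in~\cite{tcb} leaves $c_1$ and $c_2$ unspecified, and their values are fixed in the proof there. The printed constants differ from ours in three places.
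\begin{enumerate}
\item[(i)] The growth factor, given after \cite[(31)]{tcb}, has $\nu=\mu$ together with $\Gamma=\Xi$, whether or not \eqref{eq:trade} holds.
\item[(ii)] The decay factor, given after \cite[(27)]{tcb}, has $\lmin(P)$ in place of $\lmax(P)$.
\item[(iii)] The threshold \cite[(22)]{tcb} has $S^{-1}$ in place of $S$. This is a misprint, since $S$ appears in the derivation there.
\end{enumerate}
\end{remark}

\section{Counterexamples to the printed constants}

The three examples below correspond to items (i)--(iii) of Remark~\ref{rem:corr}. They play no part in the proof of Theorem~\ref{thm}. In all of them $\alpha=0$, $R_1=1$ and $R_2=I$.

\subsection{The growth factor}
Take $A=-1$, $B=1$, $Q=0.48$, $F=0.02$, $\epsilon=0.01$, $\Delta A=-0.01$ and $\sigma=10^{-4}$. Then \eqref{eq:unc} and \eqref{eq:ric}--\eqref{eq:Q1} hold with $P=1$, $K=1/2$ and $Q_1\approx0.7275$, and $\xi_2\approx0.4244$. Both versions of $\mu$ are below $10^{-4}$. Since $\Xi=1$, the two versions of $c_1$ agree, and~\cite{tcb} places no restriction on frequency.

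With $\nu=\mu$ we have $c_1<0.64$ and $c_2<1.44$, so $c_1c_2<0.98^4$. For $\eta_1=0.98$ the bound in Assumption~\ref{a1} therefore exceeds $1/2$, and the attacker may jam every odd instant. Then
\[
x(1)=-0.51\,x(0),\qquad x(2)=1.0151\,x(0).
\]
A transmission occurs at time $2$, because $(0.0151/1.0151)^2>10^{-4}$. The pattern repeats, and $x(2i)=1.0151^i\,x(0)$ is unbounded for $x(0)\neq0$.

This refutes \cite[Thm.~1]{tcb} with its printed constants, and a fortiori if $c_1$ and $c_2$ are left free. It also shows the failure at the onset of an attack: $|e(1)|$ is almost $3|x(1)|$, although $\sqrt\mu<0.01$.

\subsection{The decay factor}
Let $\rho=0.99$ and
\[
A=\begin{bmatrix}2&0\\0&\rho\end{bmatrix},\quad
B=\begin{bmatrix}1\\0\end{bmatrix},\quad
\Delta A=\begin{bmatrix}0&\epsilon/2\\0&0\end{bmatrix},
\]
with $F=\epsilon I$ and $Q=\diag(0.8,4)-\epsilon I$. The Riccati equation is solved by $P=\diag(4,\,4/(1-\rho^2))$, which gives $K=[-1.6\;\;0]$. As $\epsilon\to0$, we have $Q_1\to\diag(3.36,4)$, and $\xi_2$ tends to a limit below $15$. Fix $\epsilon$ and then $\sigma$ so small that \eqref{eq:ric} and \eqref{eq:Q1} hold, $\xi_2<15$, $\mu\le10^{-4}$, and the printed $c_1$ lies in $(0.5,0.6)$.

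Let $\nu\le3$, which covers every choice in Remark~\ref{rem:choice}. Then $c_2<61$. With the printed $c_1$ and $\eta_1=0.9$, the bound in Assumption~\ref{a1} exceeds $\ln1.35/\ln122>1/20$. Hence the single attack $\mathcal D=\{t,\dots,t+\ell-1\}$ with $t=20\ell$ satisfies both assumptions once $\ell$ is large.

Let $x(0)=[b\;\;1]^T$ with $b=\epsilon/(2\rho-0.8)$. This is an eigenvector of $A_c+\Delta A$ with eigenvalue $\rho$. Since $(1/\rho-1)^2>\mu$, every instant before $t$ is a transmission, and $x(k)=\rho^kx(0)$ for $k\le t$. The deviation $d(k)=x_1(k)-\rho^kb$ of the first coordinate obeys $d(t)=0$ and
\[
d(k+1)=2d(k)-1.6\,b\,(\rho^{t-1}-\rho^k),\qquad k\in\mathcal D.
\]
All the forcing terms have the same sign, so
\[
|d(t+\ell)|\ge0.8\,b\,(1/\rho-1)\,(2\rho^{20})^{\ell}.
\]
Since $2\rho^{20}>1.6$, this tends to infinity with $\ell$. With the printed $c_1$, the trajectories from one initial state therefore have no common bound over the admissible attacks, even when $c_2$ is corrected.

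\subsection{The threshold}
Take $A=2$, $B=1$, $Q=200-4000/1001$, $F=800$, $\epsilon=1/1600$, $\Delta A=1/2$ and $\sigma=1/2$, with no attack. Then \eqref{eq:unc} and \eqref{eq:ric}--\eqref{eq:Q1} hold with $P=1000$, $K=-2000/1001$ and $Q_1\approx199.99$. The printed threshold exceeds $300$.

Starting from $x(0)=1$, and as long as the first sample is held,
\[
x(k+1)=2.5\,x(k)-2000/1001.
\]
This gives $x(1)\approx0.502$ and $x(2)\approx-0.743$, after which $x(k)$ decreases to $-\infty$. Throughout, $|x(k)|\ge1/2$, so $|1-x(k)|^2\le9|x(k)|^2$. No further transmission is triggered, and the state diverges.

\section{Conclusion}

With the constants \eqref{eq:const}--\eqref{eq:trade}, the robust event-triggered controller of~\cite{tcb} is exponentially stabilizing under DoS attacks that satisfy Assumptions~\ref{a1} and~\ref{a2}. The proof needs only the one-step inequality~\eqref{eq:step} and an induction that refers the held sample to the last unjammed instant. Condition~\eqref{eq:trade} lets the cost of the held sample be charged to either the duration or the frequency of the attacks. The examples show that the originally printed constants must be changed; we do not claim that ours are optimal.

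\begin{thebibliography}{9}

\bibitem{tabuada}
P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~9, pp.~1680--1685, 2007.

\bibitem{dt1}
C. De Persis and P. Tesi, ``Resilient control under denial-of-service,'' arXiv:1311.5143, 2013.

\bibitem{dt2}
C. De Persis and P. Tesi, ``Input-to-state stabilizing control under denial-of-service,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~11, pp.~2930--2944, 2015.

\bibitem{cih}
A. Cetinkaya, H. Ishii, and T. Hayakawa, ``Event-triggered control over unreliable networks subject to jamming attacks,'' arXiv:1503.06980, 2015.

\bibitem{wci}
M. Wakaiki, A. Cetinkaya, and H. Ishii, ``Stabilization of networked control systems under DoS attacks and output quantization,'' arXiv:1709.08149, 2017.

\bibitem{tcb}
N. S. Tripathy, M. Chamanbaz, and R. Bouffanais, ``Robust stabilization of resource limited networked control systems under denial-of-service attack,'' arXiv:1909.05522, 2019.

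\bibitem{tkp}
N. S. Tripathy, I. N. Kar, and K. Paul, ``Stabilization of uncertain discrete-time linear system with limited communication,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~9, pp.~4727--4733, 2017.

\bibitem{gba}
G. Garcia, J. Bernussou, and D. Arzelier, ``Robust stabilization of discrete-time linear systems with norm-bounded time-varying uncertainty,'' \emph{Syst. Control Lett.}, vol.~22, pp.~327--339, 1994.

\end{thebibliography}

\end{document}
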